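# The Price of a Real Spectrum: Lower and Upper Bounds for Reweighted Nesterov Dynamics in Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov's accelerated dynamics are unstable in a quadratic game whenever the pseudo-gradient matrix $G$ has a non-real eigenvalue. In a strongly monotone game, this can be repaired by multiplying the players' costs by positive weights. We bound the price of the repair for $N$-player games with scalar actions and $\|G-I\|\le\varepsilon$, where $\varepsilon\in(0,1)$ is fixed.

If trajectories started at rest may overshoot by a factor of at most $N^3$, the ratio of largest to smallest weight needed in the worst case is $\exp(N^{1/2+o(1)})$. The same holds, with any finite overshoot, for weights with $\log^2N$ significant binary digits. For arbitrary weights in $(0,1]$, the constant in the $\mathcal O(t^{-3/2})$ rate is $\exp(\Omega(N^{1/3}))$ in the worst case. A general preconditioner with polynomial condition number and overshoot can need $\Omega(N^2/\log^3N)$ nonzero entries. All the lower bounds hold with high probability for a random rotation $G$.

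## 1 Introduction

The Su–Boyd–Candès equation [15] models Nesterov's accelerated gradient descent (NAGD) in continuous time. Paek studied it as a Nash equilibrium seeking method for quadratic games, first for normal [13] and then for diagonalizable [14] pseudo-gradient matrices $G$. In these classes it converges exactly when the spectrum of $G$ is real and nonnegative, and positive modes decay as $\mathcal O(t^{-3/2})$. Ochoa, Abdelgalil and Poveda [10] had shown that arbitrarily small non-conservative terms can cause instability, and they restored stability by restarting.

This criterion appears to leave room for improvement. Multiplying the cost of player $j$ by $d_j>0$ changes no best response, but it replaces $G$ by $DG$, where $D=\operatorname{diag}(d_j)$. By a theorem of Fisher and Fuller [4] (see also [2]), if the leading principal minors of $G$ are positive, then some such $DG$ has positive simple eigenvalues. Hence NAGD can be made to converge in *every* strongly monotone quadratic game, with no restarts and no communication during play.

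We ask how far this improvement goes. The Fisher–Fuller argument introduces a new time scale for each player. We prove that, for well-conditioned games, the logarithm of the weight ratio can be reduced to $\mathcal O(\sqrt N\log N)$ with polynomial overshoot. Our main result is that, with polynomial overshoot, it cannot be reduced below order $\varepsilon\sqrt{N/\log N}$. The examples are orthogonal matrices within distance $\varepsilon$ of the identity. On these games, ordinary gradient play converges at rate $e^{-(1-\varepsilon)t}$ for every $N$.

Two other lines of work are related. The multiplicative inverse eigenvalue problem asks when $DG$ can have a prescribed spectrum [11]. The probability of an entirely real spectrum is known for real Gaussian matrices [3] and has been studied for their elliptic deformations [1]. Our weights are chosen after the game is seen, so we need a different estimate, one that holds for every deterministic multiplier of a random matrix near $I$. We know of no earlier bounds on the weights of the order found here.

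Section 2 defines the dynamics and the random game. Section 3 contains the technical estimates, and Section 4 deduces the theorems. Section 5 works out a small example, and Section 6 discusses consequences.

## 2 Preliminaries

### 2.1 Notation

Throughout, $N\ge2$, $0<\varepsilon<1$ and $\mu\triangleq1-\varepsilon$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean and operator norms and $E_{jl}$ for the matrix units. For invertible $P$,
$$\operatorname{cond}P\triangleq\|P\|\|P^{-1}\|,\qquad \ell(P)\triangleq1+\log\operatorname{cond}P .$$

Compact groups carry their Haar probability measures. If $\det g>0$, then $g=k(g)b(g)$ is the QR factorization, with $k(g)\in SO(N)$ and $b(g)$ upper triangular with positive diagonal. We put $a(g)\triangleq(\log b(g)_{jj})_{j}$. Finally,
$$\rho_j\triangleq\frac{N+1-2j}2,\qquad V(y)\triangleq\prod_{j<l}2\sinh\frac{y_j-y_l}2=\det\big(e^{\rho_jy_l}\big).$$
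Note that $\rho\cdot y=\frac12\sum_{j<l}(y_j-y_l)$.

### 2.2 Quadratic Games and Weights

Player $j$ chooses $x_j\in\mathbb R$ and has cost $\frac12G_{jj}x_j^2+\sum_{l\ne j}G_{jl}x_jx_l$, so the pseudo-gradient is $Gx$. If $\|G-I\|\le\varepsilon$, the game is strongly monotone and $0$ is its only Nash equilibrium.

Up to a common scalar, this covers all strongly monotone quadratic games. Indeed, if $x^\top Gx\ge\kappa^{-1}\|G\|\|x\|^2$, then $G/(\kappa\|G\|)$ is within $\sqrt{1-\kappa^{-2}}$ of $I$.

A *weight matrix* is a positive diagonal matrix. A *preconditioner* is any invertible real matrix.

### 2.3 The Reweighted Dynamics

For a preconditioner $P$, put $A=PG$ and consider
$$\ddot x+\frac3t\dot x+Ax=0,\qquad \dot x(0)=0. \tag{1}$$
The solution is $x(t)=\Phi_A(t)x(0)$, where
$$\Phi_A(t)=\sum_{n\ge0}\frac{(-t^2A/4)^n}{n!\,(n+1)!}.$$
On an eigenvector with eigenvalue $\omega^2$, this acts as $2J_1(\omega t)/(\omega t)$. The *overshoot* is
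$$M(A)\triangleq\sup_{t\ge0}\|\Phi_A(t)\|\in[1,\infty].$$
It is unchanged when $A$ is multiplied by a positive scalar.

**Lemma 1** (Rounding). *Let $A$ be invertible with $M=M(A)<\infty$. Then $A$ has positive spectrum. Moreover, let $0<\eta\le1$, $\|E\|\le\eta^3/(100M)$ and $A'=(I+E)A$. Then every eigenvalue of $A'$ has argument in $(-\eta,\eta)$, and $\|z(z+A')^{-1}\|\le2M$ for all $z>0$.*

*Proof.* The modified Bessel function $K_1$ satisfies $\int_0^\infty t^{2n+2}K_1(t)\,dt=2^{2n+1}n!(n+1)!$, and $|K_1(w)|\le K_1(\Re w)$ for $\Re w>0$ [12, (10.43.19), (10.32.9)]. Termwise integration gives
$$(s^2+A)\,\frac s2\int_0^\infty t^2K_1(st)\Phi_A(t)\,dt=I$$
for large real $s$. Since $\Phi_A$ is bounded, the identity extends analytically to $\Re s>0$. Thus the spectrum is positive, and $\|(s^2+A)^{-1}\|\le M|s|/(\Re s)^3$. Writing $z=-s^2=|z|e^{i\theta}$ with $0<|\theta|\le\pi$, we obtain
$$\|z(A-z)^{-1}\|\le M\,|\sin(\theta/2)|^{-3}.$$
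For $|\theta|\ge\eta$, it follows that $\|A(A-z)^{-1}\|\le33M/\eta^3$. Both claims about $A'$ now follow from
$$A'-z=\big(I+EA(A-z)^{-1}\big)(A-z). \tag{2}$$
□

### 2.4 The Random Game

For a matrix $Y$, let $\tilde Yf(g)\triangleq\frac d{du}f(e^{uY}g)|_{u=0}$. Let $U_t$ be Brownian motion on $SO(N)$, started at $I$, with generator
$$\mathcal L_0\triangleq\tfrac12\sum_{j<l}(\tilde E_{jl}-\tilde E_{lj})^2,$$
and let $h_t$ be its density. Our example is
$$G=U_\tau,\qquad \tau\triangleq\frac{\varepsilon^2}{400N}. \tag{3}$$

The generator is half the Laplacian of the bi-invariant metric in which the matrices $E_{jl}-E_{lj}$ are orthonormal. This metric has nonnegative Ricci curvature. The Li–Yau inequality [7] therefore gives, for $t<t'$,
$$h_t(g)\le h_{t'}(g')\,(t'/t)^{N(N-1)/4}\exp\frac{\operatorname{dist}(g,g')^2}{2(t'-t)}. \tag{4}$$

**Lemma 2** (Distance to the identity). *The matrix (3) satisfies $\|G-I\|\le\varepsilon$ with probability at least $1-e^{-N}$.*

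*Proof.* For a unit vector $v$, let $y_t=1-v^\top U_tv=\frac12\|U_tv-v\|^2$. By Itô's formula, $y$ has drift $\frac{N-1}2(1-y)\le N/2$ and quadratic variation rate $1-(1-y)^2\le2y$.

Stop $y$ at the level $\varepsilon^2/8$. If this level is reached by time $\tau$, the martingale part reaches $\varepsilon^2/16$ with quadratic variation at most $\varepsilon^2\tau/4$. This has probability at most $\exp(-\varepsilon^2/(128\tau))\le e^{-3N}$. A union bound over a $\frac12$-net of the sphere with at most $5^N$ points completes the proof. □

## 3 Triangularization-Based Analysis

Sections 3.1–3.3 show that a fixed preconditioner is very unlikely to make the spectrum of (3) even nearly real. Section 3.4 prepares the upper bound.

### 3.1 Comparison with Symmetric Noise

The first lemma is a form of the classical QR decomposition of matrix Brownian motion (compare [9]). We include a proof to fix the constants.

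**Lemma 3** (Symmetric noise). *There is a random matrix $Z$ with $\det Z>0$ such that, for every $Q\in SO(N)$, the variables $k(ZQ)$ and $a(ZQ)$ are independent. The first has the law of $U_{\tau/2}Q$, and the second has law $\mathcal N(\tau\rho,\tau I)$.*

*Proof.* Let $Z_t$ start at $I$ and solve the linear stochastic equation with generator
$$\sum_j\tilde E_{jj}^2+\tfrac12\sum_{j<l}(\tilde E_{jl}+\tilde E_{lj})^2=\mathcal L_0+\Omega,\qquad \Omega\triangleq\sum_{j,l}\tilde E_{jl}\tilde E_{lj}.$$
Then $Z_tQ$ is the same diffusion started at $Q$. The tensor $\sum E_{jl}\otimes E_{lj}$ is invariant under conjugation. Hence $\Omega=\sum\hat E_{jl}\hat E_{lj}$, where $\hat Yf(g)=\frac d{du}f(ge^{uY})|_{u=0}$.

Suppose $f$ depends only on $(k(g),a(g))$. Then $\hat E_{jj}f=\partial_{a_j}f$, and $\hat E_{jl}f=0$ for $j<l$. For $j<l$ we therefore have
$$(\hat E_{jl}\hat E_{lj}+\hat E_{lj}\hat E_{jl})f=[\hat E_{jl},\hat E_{lj}]f=(\partial_{a_j}-\partial_{a_l})f.$$
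So $\Omega$ acts as $\Delta_a+2\rho\cdot\nabla_a$, while $\mathcal L_0$ acts on $k$ alone. The two components are thus independent diffusions with these generators. Take $Z=Z_{\tau/2}$. □

Put $\tau'\triangleq(1+N^{-2})\tau$ and
$$W(x)\triangleq e^{-\tau\|\rho\|^2/2}\,\mathbb E|V(x+\xi)|,\qquad \xi\sim\mathcal N(0,\tau I).$$

**Lemma 4** (Integral inequality). *Let $\det B>0$, and write $x=x(Q)\triangleq-a(BQ)$. Then*
$$\int_{SO(N)}h_{\tau'}\big(k(BQ)Q^\top\big)\,e^{\rho\cdot x}\,W(x)\,dQ\le2^NN!.$$

*Proof.* Let $[Y]$ be the skew-symmetric matrix with the same strictly lower triangle as $Y$. For skew-symmetric $X$ and $b=b(BQ)$,
$$k(BQe^{uX})=k(BQ)\big(I+u[bXb^{-1}]+\mathcal O(u^2)\big). \tag{5}$$
Order the coordinates $X_{lj}$, $l>j$, by the value of $l-j$. In this order the map $X\mapsto[bXb^{-1}]$ is triangular, with diagonal entries $b_{ll}/b_{jj}$.

Fix $Z$ and write $\alpha=a(ZQ)$. By (5), the map $\Psi_Z(Q)=k(BQ)k(ZQ)^\top$ has absolute Jacobian
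$$\prod_{j<l}\big|e^{x_j-x_l}-e^{\alpha_l-\alpha_j}\big|=e^{\rho\cdot x-\rho\cdot\alpha}|V(x+\alpha)|.$$

If $\Psi_Z(Q)=g$, then $Q^\top B^{-1}gZQ=b(BQ)^{-1}b(ZQ)$ is upper triangular with diagonal entries $e^{x_j+\alpha_j}$. Where the Jacobian is nonzero, these entries are distinct. Given $g$, their order then determines the columns of $Q$ up to sign. So $g$ has at most $2^NN!$ such preimages, and the area formula gives
$$\int h_{\tau'-\tau/2}(\Psi_Z(Q))\,e^{\rho\cdot x-\rho\cdot\alpha}|V(x+\alpha)|\,dQ\le2^NN!.$$

Now average over the matrix $Z$ of Lemma 3. The heat kernel factor averages to $h_{\tau'}(k(BQ)Q^\top)$ by the semigroup property. It is independent of $\alpha$, whose density with respect to $\mathcal N(0,\tau I)$ is $e^{\rho\cdot\alpha-\tau\|\rho\|^2/2}$. The claim follows. □

### 3.2 Crowded Eigenvalues

Without the absolute value, $W$ would equal $V$. The next lemma shows that $W$ is far larger when the coordinates lie in a short interval.

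**Lemma 5** (Smoothing). *Let $\ell\ge1$ and $x'_1>\dots>x'_N$ with $x'_1-x'_N\le\ell$. If $\max_j|x_j-x'_j|\le\tau/(N\ell)$, then*
$$V(x')\le\exp\big(CN-c\tau N^3/\ell^2\big)\,W(x).$$

*Proof.* After a common translation, we may assume $|x'_j|\le\ell$. Let $p$ be the density of $\mathcal N(0,\tau)$. For $y_1>\dots>y_N$, define
$$\Gamma(y)=\frac{\det\big(p(x'_j-y_l)\big)}{\prod_jp(x'_j-y_j)}.$$
By the Karlin–McGregor theorem [6], $\Gamma(y)$ is the probability that independent Brownian bridges from $x'_j$ to $y_j$, of duration $\tau$, never meet.

The determinant formula for $V$ gives $\mathbb EV(x'+\xi)=e^{\tau\|\rho\|^2/2}V(x')$. Since $V$ is antisymmetric,
$$\mathsf m(dy)=e^{-\tau\|\rho\|^2/2}\,\frac{V(y)}{V(x')}\,\Gamma(y)\prod_jp(x'_j-y_j)\,dy$$
is a probability measure on $\{y_1>\dots>y_N\}$. Expanding $V$ into exponentials in the same way yields
$$\int\|y\|^2\,d\mathsf m=\|x'\|^2+2\tau\,x'\cdot\nabla\log V(x')+\tau^2\|\rho\|^2+N\tau\le4N\ell^2.$$
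Here we used $N\tau\le1$, $\|\rho\|^2\le N^3/12$ and $u\coth u\le1+u$ for $u>0$. Hence the set $\mathcal Y$ of decreasing vectors with $\|y\|^2\le8N\ell^2$ has $\mathsf m(\mathcal Y)\ge\frac12$.

Let $n=\lfloor c_0\tau N^2/\ell^2\rfloor$, where $c_0\le\frac14$ is a small constant. We claim that
$$\Gamma(y)\le e^{-N(n-1)/16}\qquad(y\in\mathcal Y). \tag{6}$$
This is trivial for $n\le1$, so assume $2\le n\le N/4$.

At least $N/2$ consecutive indices satisfy $|y_j|\le4\ell$. From them, form at least $N/(4n)$ disjoint groups of $n$ consecutive indices. The $x'$-ranges and $y$-ranges of these groups have total length at most $9\ell$. So at least $N/(8n)$ groups have both ranges at most $w=72\ell n/N$.

For decreasing $u,v\in\mathbb R^n$, the Harish-Chandra–Itzykson–Zuber formula [5] states that
$$\det(e^{u_jv_l})=\frac{\prod_{j<l}(u_j-u_l)(v_j-v_l)}{\prod_{i<n}i!}\int_{U(n)}e^{\operatorname{tr}(\operatorname{diag}(u)\,g\operatorname{diag}(v)\,g^*)}\,dg.$$
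The integrand is at most $e^{u\cdot v}$, and $\prod_{i<n}i!\ge(cn)^{\binom n2}$. Apply this to one of the selected groups, with $u=x'/\tau$ and $v=y$. Its bridges avoid each other with probability at most
$$\Big(\frac{Cw^2}{\tau n}\Big)^{\binom n2}\le(Cc_0)^{\binom n2}\le e^{-\binom n2}.$$
The groups are independent, which proves (6).

On $\mathcal Y$ we have $\big|\|y-x\|^2-\|y-x'\|^2\big|\le C\tau$, so $\prod p(x'_j-y_j)\le C\prod p(x_j-y_j)$. Therefore
$$\tfrac12\le\mathsf m(\mathcal Y)\le Ce^{-N(n-1)/16}\,W(x)/V(x').$$
□

### 3.3 The Probability of a Nearly Real Spectrum

Set $\eta\triangleq N^{-7}$. For a preconditioner $P$ and $R\ge1$, let $\mathcal E(P,R)$ be the event that both of the following hold:

- every eigenvalue of $PG$ has argument in $[-\eta,\eta]$;
- either all the eigenvalues are real, or $\|z(z+PG)^{-1}\|\le R$ for all $z>0$.

**Proposition 1** (Fixed preconditioner). *Let $N$ exceed an absolute constant, let $\varepsilon^2N\ge1$, and let $G$ be given by (3). For every deterministic preconditioner $P$ and every $R\ge1$,*
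$$\Pr\mathcal E(P,R)\le\exp\Big(CN\log(NR)-\frac{c\,\varepsilon^2N^2}{\ell(P)^2}\Big).$$

*Proof.* We may assume $\det P>0$, since otherwise the event is empty. We may also assume $\ell=\ell(P)\le N$, since otherwise the bound is trivial. Put $B=P^{-1}$, and note that $\tau\ge N^{-3}$. It suffices to bound the part $\mathcal E_m$ of the event on which there are exactly $m$ non-real conjugate pairs.

*Step 1: Parametrization.* Divide the indices into $m$ consecutive pairs followed by singletons. Let $H\cong SO(2)^m$ be the corresponding group of block diagonal rotations, and define
$$\Psi(Q,r)=k(BQ)\,r\,Q^\top\qquad\text{on }SO(N)\times H.$$
A rotation $G$ equals $\Psi(Q,r)$ for some $r$ exactly when $T=Q^\top G^\top BQ$ is block upper triangular with diagonal blocks of positive determinant. In that case $T=r^\top b(BQ)$ is the QR factorization of $T$. The condition is preserved by $Q\mapsto Q\sigma$ for $\sigma\in H$.

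Let $G\in\mathcal E_m$. The real Schur form of $G^\top B=(PG)^{-1}$ provides such a matrix $Q_0$, with positive scalar blocks and with $2\times2$ blocks
$$\omega\begin{pmatrix}1&u\\-v&1\end{pmatrix},\qquad \omega>0,\quad |v|\le|u|,\quad 0<uv\le\tan^2\eta .$$
For $z=1/\omega$, the corresponding block of $Q_0^\top z(z+PG)^{-1}Q_0$ has an entry $u/(4+uv)$. Hence $|u|\le5R$.

Take $Q=Q_0\sigma$, where all angles of $\sigma$ are at most $\eta/R$ in absolute value. Each $2\times2$ block of $T$ then has first column $\omega(e_1+\mathcal O(\eta))$ and determinant $\omega^2(1+\mathcal O(\eta^2))$. With $x=-a(BQ)$, it follows that:

- the angles of $r$ are at most $C\eta$ in absolute value;
- the eigenvalues of $r^\top b(BQ)$, listed block by block, are $\nu_j=e^{-x_j+\delta_j}$ with $\delta_j\in\mathbb C$ and $|\delta_j|\le C\eta$.

Let $\mathcal S$ be the set of all $(Q,r)$ with these two properties.

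*Step 2: The Jacobian.* Let $\chi(Q)\in H$ be the rotation whose $i$-th block has first row in the direction of $(Q_{1,2i-1},Q_{1,2i})$. Then $\chi(Q\sigma)=\chi(Q)\sigma$.

The set where $\chi$ is undefined is a finite union of $H$-invariant submanifolds of codimension two. Since $\Psi$ is constant along the $m$-dimensional tori above, it has deficient rank over these submanifolds. Their image is null by Sard's theorem, and we discard it.

Vary $(Q,r)$ as $(Qe^{uX},re^{uY})$. By (5), the variation of $\Psi$, translated to the identity, is
$$r^\top[bXb^{-1}]r-X+Y.$$
If $X$ and $Y$ both lie in the Lie algebra of $H$, the differential of $(\Psi,\chi)$ has the form $(X,Y)\mapsto(Y+LX,X)$, where $L$ is a linear map of that algebra. This has determinant $\pm1$. On the quotient, which we identify with matrices modulo block upper triangular ones, the differential is $X\mapsto TXT^{-1}-X$. So the absolute Jacobian of $(\Psi,\chi)$ is
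$$\mathcal J=\prod{}'\,|\nu_l/\nu_j-1|,$$
where the product runs over $j<l$ in different blocks.

By Step 1, for almost every $G\in\mathcal E_m$, the image of $\mathcal S$ meets $\{G\}\times H$ in a set of measure at least $(\eta/(\pi R))^m$. The area formula gives
$$\Pr\mathcal E_m\le\Big(\frac{\pi R}\eta\Big)^m\int_{\mathcal S}h_\tau(\Psi)\,\mathcal J\,dQ\,dr. \tag{7}$$

*Step 3: Comparison.* On $\mathcal S$, inequality (4) gives $h_\tau(\Psi)\le Ch_{\tau'}(k(BQ)Q^\top)$. For a suitable $\gamma=C\eta$, we also have
$$|\nu_l/\nu_j-1|\le|e^{x_j-x_l}-1|+\tfrac\gamma2e^{x_j-x_l}\le e^{(x_j-x_l)/2}\cdot2\sinh\frac{|x_j-x_l|+\gamma}2.$$
The last expression is always at least $\gamma/2$. Let $x^*$ be the decreasing rearrangement of $x$, and put $x'_j=x^*_j-j\gamma$. Restoring the $m$ omitted pairs gives
$$\mathcal J\le(2/\gamma)^m\,e^{\rho\cdot x}\,V(x').$$

The diagonal entries of $b(BQ)$ lie between the extreme singular values of $B$. Hence $x'_1-x'_N\le\log\operatorname{cond}P+N\gamma\le\ell$. Moreover, $N\gamma\le\tau/(N\ell)$. Lemma 5 therefore applies to $x^*$ and $x'$, and $W(x^*)=W(x)$. Substituting in (7) and using Lemma 4, we find
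$$\Pr\mathcal E_m\le(CR/\eta^2)^N\,2^NN!\,\exp\big(CN-c\tau N^3/\ell^2\big).$$
Summing over $m$ proves the proposition. □

### 3.4 Placing Many Players on One Scale

Call a circle $|z|=e^x$ a *$\delta$-circle* if $x\in\delta(\mathbb Z+\frac12)$.

**Lemma 6** (One class of players). *There is an absolute constant $C_0$ with the following property. Let $\Sigma\in\mathbb R^{m\times m}$ satisfy $\|\Sigma-I\|\le\varepsilon$, and put*
$$p=\lceil C_0\varepsilon\sqrt m/\mu\rceil,\qquad n=\lceil m/p\rceil,\qquad \delta=\log(2n)/n.$$
*There are a set $S$ of $n$ indices and distinct points $x_j\in\{\delta,2\delta,\dots,2n\delta\}$, $j\in S$, such that*
$$\Sigma(z)=\Sigma_{SS}-z\operatorname{diag}(\Sigma_{jj}e^{-x_j})$$
*satisfies $\|\Sigma(z)^{-1}\|\le Cn/\mu$ on every $\delta$-circle. At the positive point $z$ of such a circle, $\det\Sigma(z)$ has sign $(-1)^{\#\{j:\,e^{x_j}<z\}}$.*

*Proof.* For $j\ne l$, let $w_{jl}=\Sigma_{jl}^2+\Sigma_{lj}^2$. Then $\sum_{l\ne j}w_{jl}\le2\varepsilon^2$. Following Lovász [8], partition the indices into $p$ classes so as to minimize the total weight within classes. Moving one index cannot reduce this total, so each index has weight at most $2\varepsilon^2/p$ within its class. Let $S$ consist of $n$ indices from a largest class.

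Put $\psi(u)=1+1/|u|$. For $x\in\frac\delta2\mathbb Z$, the sum of $\psi(x-y)$ over the slots $y\in\{\delta,\dots,2n\delta\}\setminus\{x\}$ is at most
$$2n+C\delta^{-1}\log(2n)\le C_1n.$$
Place the indices of $S$ in distinct slots so as to minimize $\sum_{j<l}w_{jl}\psi(x_j-x_l)$. Moving $j$ to an empty slot cannot reduce this sum. Averaging over the $n$ empty slots gives
$$\varphi_j\triangleq\sum_{l\in S\setminus\{j\}}w_{jl}\psi(x_j-x_l)\le2C_1\varepsilon^2/p.$$

Fix a $\delta$-circle $|z|=e^x$ and write $\psi_j=\psi(x-x_j)$. Since $1/\psi$ is subadditive, $\psi_j\psi_l\le\psi(x_j-x_l)(\psi_j+\psi_l)$. Hence
$$\sum_{j<l}w_{jl}\psi_j\psi_l\le\sum_j\psi_j\varphi_j\le2C_1^2\varepsilon^2n/p.$$
If $n=1$, the left side vanishes. Otherwise $n\le2m/p$. With $C_0=4C_1$, the left side is at most $\mu^2/4$ in both cases.

Split $\Sigma(z)=\Lambda+O$ into its diagonal and off-diagonal parts. We have $|\Lambda_{jj}|\ge\mu|1-e^{x-x_j}|\ge\mu/\psi_j$. So $|\Lambda|^{-1/2}O|\Lambda|^{-1/2}$ has Frobenius norm at most $\frac12$. For $0\le u\le1$, the matrix $\Lambda+uO$ is therefore invertible, and its inverse has norm at most $2\max_j\psi_j/\mu\le Cn/\mu$. For real $z$, its determinant keeps the sign of $\det\Lambda$. □

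## 4 Main Results

**Theorem 1** (Lower bounds). *There is an absolute constant $c>0$ such that the following holds for all $N\ge2$ and $0<\varepsilon<1$. With probability at least $1-2e^{-N}$, the rotation $G$ in (3) satisfies $\|G-I\|\le\varepsilon$ and has all three properties below.*

*(a) **Real weights.** Every weight matrix $D$ with $M=M(DG)<\infty$ satisfies*
$$\ell(D)^2\,\log(NM)\ge c\,\varepsilon^2N.$$

*(b) **Finite precision.** Every weight matrix $D$ whose entries have at most $q$ significant binary digits, and for which $DG$ has positive spectrum, satisfies*
$$\ell(D)^2\,(q+\log N)\ge c\,\varepsilon^2N.$$

*(c) **Sparse preconditioners.** Every preconditioner $P$ with $s$ nonzero entries and $M=M(PG)<\infty$ satisfies*
$$s\,\ell(P)^2\,\big(\ell(P)+\log(NM)\big)\ge c\,\varepsilon^2N^2.$$

*The matrices $D$ and $P$ may depend on $G$ arbitrarily.*

*Proof.* The norm bound is Lemma 2. If $N$ is bounded or $\varepsilon^2N<1$, the three inequalities hold trivially for small $c$, since $s\ge N$. So we may use Proposition 1.

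Call a triple of positive integers $(s,\lambda,\beta)$ *admissible* if
$$s\ge N,\qquad \beta\ge\log N,\qquad s\beta\lambda^2\le c_1\varepsilon^2N^2,$$
where $c_1\le1$ is a small constant. There are at most $N^4$ such triples. For each, let $\mathcal F$ be the set of invertible matrices $P'$ with $\ell(P')\le2\lambda$ that have one of these forms:

1. diagonal, with the logarithms of the diagonal entries in $[-\lambda,0]\cap e^{-24\beta}\mathbb Z$;
2. diagonal, with diagonal entries in $[e^{-\lambda},1]$ having at most $\beta$ significant binary digits;
3. with at most $s$ nonzero entries, all in $[-1,1]\cap e^{-24\beta}\mathbb Z$.

Then $|\mathcal F|\le e^{Cs\beta}$. By Proposition 1, the probability that $\mathcal E(P',2e^\beta)$ occurs for some $P'\in\mathcal F$ is at most
$$\exp\big(Cs\beta-c\varepsilon^2N^2/\lambda^2\big)\le e^{-3s\beta},$$
provided $c_1$ is small. With probability at least $1-e^{-N}$, none of these events occurs for any admissible triple. Assume this, and take the constant $c$ in the theorem much smaller than $c_1$.

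*Part (a).* Suppose $D$ violates the inequality. Then $\big(N,\lceil\ell(D)\rceil,\lceil\log(NM)\rceil\big)$ is admissible. Scale $D$ to have norm one, and round it to a matrix $D'=(I+E)D$ of the first form. We have
$$\|E\|\le e^{-23\beta}\le\eta^3/(100M),$$
and $\ell(D')\le2\lambda$. By Lemma 1, $\mathcal E(D',2e^\beta)$ occurs, a contradiction.

*Part (b).* A violation makes $\big(N,\lceil\ell(D)\rceil,\lceil q+\log N\rceil\big)$ admissible. After scaling by a power of two, $D$ itself has the second form. Since $DG$ has positive spectrum, $\mathcal E(D,2e^\beta)$ occurs.

*Part (c).* A violation makes $\big(s,\lceil\ell(P)\rceil,\lceil\ell(P)+\log(NM)\rceil\big)$ admissible. Scale $P$ to have norm one, and round its entries toward zero to obtain $P'$ of the third form. Then $P'=(I+E)P$ with
$$\|E\|\le Ne^{-24\beta}\|P^{-1}\|\le e^{-23\beta}.$$
We conclude as in part (a). □

**Theorem 2** (Upper bound). *Let $G\in\mathbb R^{N\times N}$ satisfy $\|G-I\|\le\varepsilon<1$. There is a weight matrix $D$ such that $DG$ has positive simple eigenvalues and*
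$$\ell(D)\le C\Big(1+\frac{\varepsilon\sqrt N}\mu\Big)\log\frac N\mu,\qquad \|\Phi_{DG}(t)\|\le\frac{CN^2}{\mu^3}\Big(1+t\sqrt{\mu\min_jd_j}\Big)^{-3/2}.$$
*The weights can be chosen with at most $C\log(N/\mu)$ significant binary digits.*

*Proof.* Any Schur complement $\Sigma$ of a principal block of $G$ satisfies $\|\Sigma-I\|\le\varepsilon$. To see this, given $y$, choose $u$ with $G(u,y)=(0,\Sigma y)$. Then
$$\|u\|^2+\|(\Sigma-I)y\|^2=\|(G-I)(u,y)\|^2\le\varepsilon^2(\|u\|^2+\|y\|^2).$$

*Classes.* Choose classes $S_1,S_2,\dots$ in turn. To obtain $S_i$, apply Lemma 6 to the Schur complement $\Sigma^{(i)}$ of the block indexed by $S_1\cup\dots\cup S_{i-1}$. Let $m$ be the number of remaining players. If $p=1$, the step exhausts them. Otherwise $p\le2C_0\varepsilon\sqrt m/\mu$, and $\sqrt m$ decreases by at least $n/(2\sqrt m)\ge\mu/(4C_0\varepsilon)$. So there are at most $1+4C_0\varepsilon\sqrt N/\mu$ classes.

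*Weights.* Let $\Theta=(N/\mu)^{C_2}$ with $C_2$ a large constant. For $j\in S_i$, put
$$t_j=\Theta^{-i}e^{x_j},\qquad d_j=t_j/\Sigma^{(i)}_{jj}.$$
Since $1\le e^{x_j}\le4N^2$ and $\mu\le\Sigma_{jj}^{(i)}\le2$, the bound on $\ell(D)$ follows.

*Spectrum.* Fix $j\in S=S_i$, and let $|z|=t_je^{\pm\delta/2}$, where $\delta$ is the slot spacing of this class. Let $F$ and $L$ be the unions of the earlier and the later classes. Multiply each row $l\in L$ of $G-zD^{-1}$ by $-d_l/z$. The result is within $CN^2/(\mu\Theta)$, in norm, of
$$\begin{pmatrix}G_{FF}&G_{FS}&G_{FL}\\G_{SF}&G_{SS}-zD_{SS}^{-1}&G_{SL}\\0&0&I\end{pmatrix}.$$

We have $\|G_{FF}^{-1}\|\le1/\mu$ and $\det G_{FF}>0$. Eliminating this block leaves, in position $SS$, the matrix of Lemma 6 evaluated at $\Theta^iz$. The inverse of the displayed matrix therefore has norm at most $CN/\mu^3$. For large $C_2$, the error at most doubles this norm, and for real $z$ it preserves the sign of the determinant.

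Undoing the row multiplications gives $\|(G-zD^{-1})^{-1}\|\le CN/\mu^3$ and, for positive $z$,
$$\operatorname{sign}\det(DG-z)=(-1)^{\#\{l:\,t_l<z\}}.$$
Each of the $N$ disjoint intervals $(t_je^{-\delta/2},t_je^{\delta/2})$ thus contains exactly one eigenvalue.

*Rounding and rate.* On all the circles used above,
$$\|z(DG-z)^{-1}\|=\|(G-zD^{-1})^{-1}G-I\|\le CN/\mu^3.$$
By (2), the signs and this bound (with a larger $C$) survive relative changes of size $c\mu^3/N$ in the weights. This gives the claim about digits.

Integrating the resolvent over two of the circles bounds each spectral projection by $CN/\mu^3$. Every eigenvalue is at least $\mu\min_jd_j$, and $|2J_1(u)/u|\le C(1+u)^{-3/2}$ for $u>0$. Summing over the $N$ modes completes the proof. □

**Corollary 1** (The price of a real spectrum). *Fix $\varepsilon\in(0,1)$ and let $N\to\infty$.*

*(i) Restrict the weights either by $M(DG)\le N^3$, or by requiring $M(DG)<\infty$ and at most $\log^2N$ significant binary digits. Under either restriction,*
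$$\sup_{\|G-I\|\le\varepsilon}\ \inf_D\ \operatorname{cond}D=\exp\big(N^{1/2+o(1)}\big).$$
*For the games of Theorem 1 and any such weights in $(0,1]$, some solution of (1) needs time $\exp(N^{1/2-o(1)})$ to halve its distance to the equilibrium.*

*(ii) For the games of Theorem 1 and arbitrary real weights in $(0,1]$,*
$$\sup_{t\ge0}\,(1+t)^{3/2}\|\Phi_{DG}(t)\|\ge\exp\big(\Omega(N^{1/3})\big).$$

*Proof.* The first assertion combines Lemma 1, Theorem 1(a,b) and Theorem 2.

For the others, let $G$ be as in Theorem 1 and let $d_j\le1$. We may assume that the overshoot is finite, so the spectrum is positive. Since
$$\operatorname{tr}(DG)^{-1}=\sum_jG_{jj}/d_j\ge\mu\operatorname{cond}D,$$
the least eigenvalue is at most $N/(\mu\operatorname{cond}D)$. Also, $2J_1(u)/u\ge\frac12$ for $0<u\le2$. A solution started at the corresponding eigenvector therefore keeps half its length until time
$$t_*=2\sqrt{\mu\operatorname{cond}D/N}.$$
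This proves (i).

Let $\Lambda$ be the supremum in (ii). Then $M\le\Lambda$ and $t_*^{3/2}\le2\Lambda$, so $\ell(D)\le C\log(N\Lambda/\mu)$. Theorem 1(a) now gives $\log^3(N\Lambda/\mu)\ge c\varepsilon^2N$. □

### 4.1 Remarks on the Hypotheses

Overshoot and precision enter Theorem 1 because the weights must be drawn from, or rounded to, a finite family. We do not prove that $\operatorname{cond}D$ must be large when both are unrestricted. Corollary 1(ii) shows that such weights cannot give a good convergence bound. Together with Theorem 2, it places the logarithm of the best worst-case rate constant between orders $N^{1/3}$ and $N^{1/2}\log N$. We have not closed this gap.

Equation (1) starts at rest at time zero, as in [15], whereas [13, 14] allow any state at a time $t_0>0$. Theorem 1(b) and the spectral assertion of Theorem 2 concern only matrices, so they apply to both conventions.

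## 5 A Worked Example

One of the unstable games in [13] is
$$G=\begin{pmatrix}6&1.5\\-1.5&6\end{pmatrix},$$
with eigenvalues $6\pm1.5i$. For $D=\operatorname{diag}(1,d)$ with $0<d\le1$, the characteristic polynomial of $DG$ has discriminant $9(4d^2-9d+4)$. The eigenvalues are positive and simple exactly when $d<(9-\sqrt{17})/8\approx0.61$.

Halving the second player's cost gives eigenvalues of about $5.56$ and $3.44$, and NAGD converges. The matrix $G/6$ is at distance $\frac14$ from the identity. With $N$ players at that same distance, Corollary 1 shows that the factor $2$ can grow to $\exp(N^{1/2+o(1)})$ under either of its restrictions.

## 6 Discussion and Conclusion

Reweighting extends the convergence theorem of [13, 14] to all strongly monotone quadratic games with scalar actions. Theorems 1 and 2 measure what the extension costs.

**The role of the number of players.** The hard games are normal, have condition number one, and can lie at any fixed small distance from a game without interactions. No choice of weights in $(0,1]$ gives a rate constant polynomial in $N$ on these games.

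**Communication.** A nonzero off-diagonal entry $P_{jl}$ means that player $j$ uses the partial gradient of player $l$. The dense preconditioner $P=G^\top$ repairs our examples exactly. By Theorem 1(c), for fixed $\varepsilon$, polynomial condition number and overshoot require $\Omega(N^2/\log^3N)$ such links.

**Open problems.** With polynomial overshoot, our bounds on $\log\operatorname{cond}D$ differ by a factor of $\log^{3/2}N$. The exponent for unrestricted weights, discussed in Section 4.1, is also open. Our lower bounds concern constant preconditioners in continuous time, and do not cover restarts, time-varying weights or discrete-time schemes.
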